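# PROJECTION ESTIMATES AND MINIMAX RISK IN ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

A parameter known to lie in a convex set is observed in Gaussian noise, and the estimation error is measured in an arbitrary seminorm. The set is assumed to be compact, both for that seminorm and for the Hilbert norm defined by the noise. We show that local entropy numbers determine the minimax risk up to a factor of order $\log^{3/2}(2+D)$, where $D$ is the smaller of the dimension of the set and its squared diameter in noise units. A factor of order $\log(2+D)$ cannot be avoided. The upper bound is achieved by quadratic programs that modify the finite-dimensional projection estimator. For centrally symmetric sets, least squares with a convex penalty and projection in a suitable metric are both minimax up to a factor of order $\log(2+D)$. Without symmetry, the finite-dimensional projection estimator still fluctuates around its mean by at most that factor times the minimax risk, in all such seminorms at once.

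*Keywords:* convex constraint, local entropy, minimax risk, optimal transport, projection, shape constraint.

## 1 INTRODUCTION

An estimate of a curve is available, and the curve is known to belong to a convex set $\mathcal F$. By how much can this knowledge improve the estimate, and is some kind of projection the right way to use it?

Fils-Villetard, Guillou and Segers [12] project the initial estimate onto $\mathcal F$, or onto a finite-dimensional subset, in a Hilbert space. Their guarantees hold in the norm of that space, and they leave pointwise and uniform errors to arguments tailored to each case. Yet the error of interest is often measured in another norm, such as the supremum norm of a dependence function, the Hausdorff distance between convex sets, or a norm of a derivative. Even in the Hilbert norm, the projection can miss the minimax rate [1, 5, 15, 19].

This paper gives a theory that covers all compact convex sets and all norms, for Gaussian errors. Let $\varepsilon$ be the noise level. Intersect $\mathcal F$ with a Hilbert ball of radius $2^{j/2}\varepsilon$, and let $\delta_j$ be the accuracy, in the loss, with which every such piece can be described by $2^j$ bits. Our main result is that the minimax risk $R^*$ satisfies
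$$
\frac1{22}\,\sup_{j\ge0}\delta_j\;\le\;R^*\;\le\;88\Big(\sum_{j=0}^{J}\delta_j^{2/3}\Big)^{3/2}. \tag{1.1}
$$
Here $J=O(\log n)$ if $\mathcal F$ is fixed and $\varepsilon=n^{-1/2}$. The left inequality is Fano's. The right one says that Fano's method finds the minimax rate of every such problem up to logarithms. It finds the rate up to a constant when the $\delta_j$ decay geometrically away from their maximum.

The upper bound is achieved by the quadratic program of [12], with its linear term shifted and its quadratic term reweighted. If $\mathcal F$ is centrally symmetric, the shift alone brings the risk within a factor $O(J+1)$ of $R^*$, and so does a change of the metric in which one projects. For the unmodified program we show, without symmetry, that any larger excess over $R^*$ is due to bias.

Two cases of this question were understood for all convex sets, both up to constants. For a single linear functional, the answer is a modulus of continuity, as shown by Donoho [8]. This corresponds to the term $j=0$. For the Hilbert norm of the noise, the answer is the local entropy of Le Cam [16] and Birgé [2]; see Neykov [18]. For other losses, Juditsky and Nemirovski [13] study projections in polyhedral seminorms. They prove near-optimality when the parameter set and the dual ball of the loss have suitable quadratic or semidefinite descriptions. Chen et al. [6] treat general convex models, with bounds that match up to polynomial factors. Kur, Putterman and Rakhlin [14] show that the variance of least squares, in the Hilbert norm, is at most of minimax order. We know of no earlier bounds that match up to logarithms for all convex sets and all norms.

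The form of (1.1) recalls the Sudakov and Dudley bounds for Gaussian processes [9], and our proof also runs through the scales one at a time. The obstacle is that the data cannot locate the parameter within the small Hilbert balls that define $\delta_j$. We show that they do locate certain conditional means of the parameter, and by convexity these means belong to $\mathcal F$.

Our results are risk bounds, not limit laws. The estimators constructed depend on the loss and on the noise level, and we do not claim that they can be computed efficiently.

Section 2 introduces the estimators and section 3 states the risk bounds. Section 4 applies them to convex functions, and section 5 examines their sharpness. The proofs are in the appendix.

## 2 THE ESTIMATORS

### 2.1 The model

Let $\mathbb H$ be a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $\mathcal F\subset\mathbb H$ be non-empty and convex, and let the loss $\|\cdot\|$ be a seminorm on the linear span of $\mathcal F$. *We assume throughout that $\mathcal F$ is compact for $|\cdot|+\|\cdot\|$.* With $\mathbb H=L^2$ and the supremum norm as loss, this holds for the Pickands dependence functions and for the support functions of the convex subsets of a ball.

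The initial estimate is
$$
Y=f_0+\varepsilon\xi,\qquad f_0\in\mathcal F,
$$
where $\xi$ is Gaussian white noise on $\mathbb H$ and $\varepsilon>0$ is known. Correlated Gaussian errors are covered by taking for $\mathbb H$ their Cameron–Martin space, and injective linear inverse problems by absorbing the operator into $|\cdot|$. The compactness assumption then refers to that space.

The risk of an estimator $\tilde f$ based on $Y$, and the minimax risk, are
$$
R(\tilde f)=\sup_{f_0\in\mathcal F}\mathrm E\|\tilde f-f_0\|,\qquad R^*(\mathcal F)=\inf_{\tilde f}R(\tilde f).
$$
A random linear functional $\xi$ is called *sub-Gaussian* if $\mathrm E\exp\langle h,\xi\rangle\le\exp(|h|^2/2)$ for all $h\in\mathbb H$.

### 2.2 Tilted projections and metric projections

Fix $h_1,\dots,h_m\in\mathcal F$, a vector $\boldsymbol c\in\mathbb R^m$ and a weight $\kappa\in(0,1]$, all non-random. Put $A_{ik}=\langle h_i,h_k\rangle$ and $b_i=\langle h_i,Y\rangle$. The *tilted projection estimator* is $\sum_i\lambda_ih_i$, where $\boldsymbol\lambda$ solves
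$$
\text{minimize }\ \kappa\,\boldsymbol\lambda'\boldsymbol A\boldsymbol\lambda-2\boldsymbol\lambda'(\boldsymbol b-\boldsymbol c)\ \text{ subject to }\ \lambda_i\ge0,\ \textstyle\sum_i\lambda_i=1. \tag{2.1}
$$
The fitted value is a proximal map of $Y/\kappa$. It is therefore unique and $1/\kappa$-Lipschitz in the data [17].

For $\kappa=1$ and $\boldsymbol c=0$, this is the approximate projection estimator $\Pi(Y\mid\mathcal F_m)$ of [12], with $\mathcal F_m$ the convex hull of the $h_i$. For $\kappa=1$ and general $\boldsymbol c$, it is least squares with a convex polyhedral penalty. If the $h_i$ are linearly independent, it equals $\Pi\big((Y-a)/\kappa\mid\mathcal F_m\big)$ for a fixed $a\in\mathbb H$.

One can also keep the full set and change the metric. Let $p$ be a seminorm on $\mathbb H$ of finite rank, meaning that $p(h)$ depends on finitely many inner products $\langle v,h\rangle$. A *metric projection estimator* is a measurable choice of
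$$
\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}p(Y-f). \tag{2.2}
$$
For polyhedral $p$, this is the estimator of [13].

### 2.3 Local entropy numbers

Write $\mathcal F(x,r)=\{f\in\mathcal F:|f-x|\le r\}$. For integer $j\ge0$, put $N_j=2^{2^j}$ and
$$
\delta_j(\mathcal F)=\sup_{x\in\mathcal F}\ \inf\big\{\delta:\ \mathcal F(x,2^{j/2}\varepsilon)\text{ is covered by }N_j\text{ balls of }\|\cdot\|\text{-radius }\delta\big\}.
$$
Let $J$ be the smallest non-negative integer such that
$$
2^J\ge D:=\min\{\dim\mathcal F,\ (\operatorname{diam}\mathcal F)^2/\varepsilon^2\}.
$$
The dimension is that of the affine hull, and the diameter is taken in $|\cdot|$. Note that $J$ does not depend on the loss.

The symmetrized set $\mathcal F^{\mathrm s}=(\mathcal F-\mathcal F)/2$ has the same $J$. It is a translate of $\mathcal F$ when $\mathcal F$ is centrally symmetric.

## 3 RISK BOUNDS

### 3.1 The minimax risk

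**Theorem 3.1.** *In the model of section 2.1,*
$$
\frac1{22}\sup_{j\ge0}\delta_j(\mathcal F)\ \le\ R^*(\mathcal F)\ \le\ \inf_{\hat f}R(\hat f)\ \le\ 88\Big(\sum_{j=0}^J\delta_j(\mathcal F)^{2/3}\Big)^{3/2},
$$
*where the infimum is over the tilted projection estimators (2.1). In particular, $R^*(\mathcal F)\le88(J+1)^{3/2}\sup_j\delta_j(\mathcal F)$.*

If the loss is the absolute value of a linear functional, then $\delta_j\le2^{1+j/2}\delta_0/N_j$. Both sides are then of order $\delta_0$, in agreement with [8].

With $\kappa$ free, the programs (2.1) can approximate posterior means. The substance of the theorem is therefore a bound on the error of the posterior mean that holds under every prior.

### 3.2 Convex penalties and metric projections

Around any one point of $\mathcal F$, the loss is dominated by a seminorm in which the noise is small.

**Lemma 3.2.** *Let $x\in\mathcal F$ and $S>4\sum_{j=0}^J\delta_j(\mathcal F)$. There is a seminorm $p$ of finite rank such that*
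$$
\|f-x\|\le S\max\{1,p(f-x)/\varepsilon\},\qquad\text{for } f\in\mathcal F,
$$
*and $\mathrm E\max\{1,p(\xi)\}\le4$ for every sub-Gaussian $\xi$.*

Applied at the centre of $\mathcal F^{\mathrm s}$, the lemma shows that an estimator with values in $\mathcal F$ is accurate as soon as its residual is small in $p$. The metric projection has this property by definition. To obtain it with a convex penalty, we construct a proximal map whose residual, under a given prior, has exactly the law of the noise.

**Theorem 3.3.** *For every $\eta>0$, the bound*
$$
R(\hat f)\le32\sum_{j=0}^J\delta_j(\mathcal F^{\mathrm s})+\eta
$$
*holds for*

*(i) some tilted projection estimator with $\kappa=1$;*

*(ii) some metric projection estimator, for which it remains true under every sub-Gaussian error $\xi$, with a law that may depend on $f_0$.*

*If $\mathcal F$ is centrally symmetric, the bound is at most $704(J+1)R^*(\mathcal F)+\eta$.*

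Under polynomial bounds on the modulus and the entropy, no logarithm appears.

**Corollary 3.4.** *Let $A,\alpha,\beta>0$. Suppose that $\|f-g\|\le A|f-g|^\beta$ for all $f,g\in\mathcal F$, and that for every $k\ge1$ the set $\mathcal F$ is covered by $2^k$ balls of $\|\cdot\|$-radius $Ak^{-\alpha}$. Then estimators of both types in Theorem 3.3 achieve $R(\hat f)\le C\varepsilon^{2\alpha\beta/(2\alpha+\beta)}$, with $C$ depending only on $A,\alpha,\beta$.*

### 3.3 The ordinary projection estimator

The estimator of [12] does not depend on the loss. The next bound therefore holds for one estimator in all the seminorms allowed in section 2.1.

**Theorem 3.5.** *Let $\mathcal F_m\subset\mathcal F$ be non-empty, closed, convex and finite-dimensional, and let $\hat f=\Pi(Y\mid\mathcal F_m)$. For every $f_0\in\mathcal F$,*
$$
\mathrm E\|\hat f-\mathrm E\hat f\|\le16\sum_{j=0}^J\delta_j(\mathcal F)\le352(J+1)R^*(\mathcal F).
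$$

## 4 CONVEX FUNCTIONS

We illustrate the bounds with a problem in which they match up to constants. Let $\mathcal C_d$ be the set of convex, 1-Lipschitz functions from $[0,1]^d$ to $[-1,1]$, and let $\mathbb H=L^2$. The gradient is to be estimated, with loss $\|h\|=\sum_{i=1}^d\int|\partial_ih|$.

**Corollary 4.1.** *For $\varepsilon\le1$, both $R^*(\mathcal C_d)$ and $\sup_j\delta_j(\mathcal C_d)$ are of order $\varepsilon^{2/(d+4)}$, with constants depending on $d$. In every dimension, this order is attained by a program (2.1) with $\kappa=1$.*

## 5 SHARPNESS

The first example shows that a gap of order $J$ between the two sides of (1.1) is inherent. Take $\varepsilon=1$ and $L\ge2$. Let $\mathcal F$ be the product of the balls $\{h_i\in\mathbb R^{2^i}:|h_i|\le2^{i/2}\}$ for $i=1,\dots,L$, so that $J=L+1$.

**Lemma 5.1.** *For each of the losses $\sum_i2^{-i/2}|h_i|$ and $\max_i2^{-i/2}|h_i|$, we have $\delta_j\le11$ for all $j$ and $\delta_j\ge1/2$ for $1\le j\le L$. The minimax risk is at least $L/44$ for the first loss and at most $1$ for the second.*

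The second example shows that Theorem 3.1 cannot be obtained by symmetrization. Let $\mathbb H$ consist of the pairs $(M,a)$, with $M$ a symmetric $n\times n$ matrix under the Frobenius norm and $a\in\mathbb R^n$. Take $n\ge2$, $\varepsilon=1$, the loss $|a|$, and
$$
\mathcal F=\{(nX,a):X\succeq aa',\ \operatorname{tr}X\le n\}.
$$

**Lemma 5.2.** *For this set, $R^*(\mathcal F)\le2n^{1/4}$ and $R^*(\mathcal F^{\mathrm s})\ge n^{1/2}/63$.*

Two questions remain open for sets without symmetry. We do not know whether the power $3/2$ of $J+1$ in Theorem 3.1 can be lowered to $1$. Nor do we know whether $\kappa=1$ suffices up to logarithms.

## A PROOFS

After rescaling the inner product, we may assume $\varepsilon=1$. We restore $\varepsilon$ in the proofs of the two corollaries.

Fix arbitrary numbers $d_j>\delta_j(\mathcal F)$. A segment covered by two balls of radius $d_0$ has length at most $4d_0$. Hence
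$$
\|u-u'\|\le4d_0,\qquad\text{for }x\in\mathcal F\text{ and }u,u'\in\mathcal F(x,1). \tag{A.1}
$$

### A.1 Reduction to finite priors

Let $F\subset\mathcal F$ be finite, with convex hull $P$ and linear span $V$. Let $\gamma$ be the standard Gaussian law on $V$, and let $Z\sim\gamma$. Let $\mathcal T_\kappa$ be the set of $1/\kappa$-Lipschitz maps $T:V\to P$ that are gradients of convex functions.

**Lemma A.1.** *Suppose that for every finite $F\subset\mathcal F$ and every $F$-valued $\theta$ independent of $Z$, some $T\in\bigcup_{0<\kappa\le1}\mathcal T_\kappa$ satisfies $\mathrm E\|T(\theta+Z)-\theta\|\le\rho$. Then the infimum of $R(\hat f)$ over the estimators (2.1) is at most $\rho$. If $T$ can always be taken in $\mathcal T_1$, the same holds for the estimators with $\kappa=1$.*

*Proof.* Let $F$ be an $\eta$-net of $\mathcal F$ for $|\cdot|+\|\cdot\|$. Both classes of maps are convex, and $r(T,g)=\mathrm E\|T(g+Z)-g\|$ is convex in $T$. So the vectors in $\mathbb R^F$ that dominate some $r(T,\cdot)$ form a convex set. If this set missed $(-\infty,\rho+\eta)^F$, a separating hyperplane would give a prior contradicting the hypothesis. Hence some $T=\nabla\phi\in\mathcal T_\kappa$ has $\max_gr(T,g)<\rho+\eta$.

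Since $T$ is $1/\kappa$-Lipschitz, the function $\psi=\phi^*-\kappa|\cdot|^2/2$ is convex, where $\phi^*$ is the convex conjugate. The point $T(y)$ is the unique minimizer of
$$
x\mapsto\kappa|x|^2-2\langle y,x\rangle+2\psi(x).
$$
Take a dense sequence $(y_i)$ in $V$, and put $h_i=T(y_i)$ and $c_i=\psi(h_i)$. Let $T_m$ be the fitted value of (2.1) built from the first $m$ of these. Because $\sum_i\lambda_ic_i\ge\psi(\sum_i\lambda_ih_i)$, we have $T_m(y_i)=T(y_i)$ for $i\le m$. All these maps are $1/\kappa$-Lipschitz, so $T_m\to T$ pointwise. By bounded convergence, $\max_gr(T_m,g)<\rho+\eta$ for large $m$.

Finally, let $f_0\in\mathcal F$ be within $\eta$ of $g\in F$. The laws under $f_0$ and $g$ of the projection of $Y$ on $V$ differ by at most $\eta$ in total variation. So the risk of $T_m$ at $f_0$ is at most
$$
\rho+2\eta+\eta\sup_{f,f'\in\mathcal F}\|f-f'\|.
$$
Let $\eta\to0$. □

### A.2 Proof of Theorem 3.1

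Let $\theta$ be $F$-valued and let $B$ be an independent standard Brownian motion in $V$. Put $Y_t=t\theta+B_t$ for $t\in[0,1]$. Let $(\mathcal Y_t)$ be the augmented filtration of this process, and put $m_t=\mathrm E[\theta\mid\mathcal Y_t]\in P$. The innovation process $\tilde B_t=Y_t-\int_0^tm_s\,\mathrm ds$ is a $(\mathcal Y_t)$-Brownian motion.

The next lemma is a relative of Duncan's formula [10] and of Yor's entropy bound for enlarged filtrations [20]. Using a growing observation to localize a measure is the idea of Eldan's stochastic localization [11]. What matters below is that $Q$ may depend on the whole path.

**Lemma A.2.** *For every random variable $Q$ with at most $M$ values,*
$$
\int_0^1\mathrm E\big|\mathrm E[\theta\mid\mathcal Y_t,Q]-m_t\big|^2\,\mathrm dt\le8\log M.
$$

*Proof.* For each value $q$, put
$$
w^q_t=\frac{\mathrm E[\theta\mathbf 1_{\{Q=q\}}\mid\mathcal Y_t]}{\mathrm P(Q=q\mid\mathcal Y_t)}-m_t,
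$$
using right-continuous versions, with $w_t^q=0$ where the denominator vanishes. This process is bounded and progressively measurable for $(\mathcal Y_t)$. Moreover, $w_t^Q=\mathrm E[\theta-m_t\mid\mathcal Y_t,Q]$. Define $W_q=\int_0^1|w_t^q|^2\mathrm dt$ and
$$
X_q=\int_0^1\langle w^q_t,\theta-m_t\rangle\,\mathrm dt=\int_0^1\langle w^q_t,\mathrm d\tilde B_t\rangle-\int_0^1\langle w^q_t,\mathrm dB_t\rangle .
$$
The last integral is taken in the filtration $\mathcal Y_t\vee\sigma(\theta)$, in which $B$ is a Brownian motion. Then $\exp(X_q/4-W_q/8)$ is the geometric mean of
$$
\exp\Big(\tfrac12\int_0^1\langle w^q_t,\mathrm d\tilde B_t\rangle-\tfrac18W_q\Big)\quad\text{and}\quad\exp\Big(-\tfrac12\int_0^1\langle w^q_t,\mathrm dB_t\rangle-\tfrac18W_q\Big).
$$
Both have expectation one. By the Cauchy–Schwarz inequality, $\mathrm E\exp(X_q/4-W_q/8)\le1$. Jensen's inequality now gives
$$
\mathrm E[X_Q/4-W_Q/8]\le\log\sum_q\mathrm E\exp(X_q/4-W_q/8)\le\log M.
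$$
Conditioning on $(\mathcal Y_t,Q)$ inside the time integral shows that $\mathrm EX_Q=\mathrm EW_Q$. Hence $\mathrm EW_Q\le8\log M$. □

Put $d_{-1}=d_0$. A linear functional $\ell$ is called *admissible* if $|\ell(h)|\le\|h\|$ for all $h$.

**Lemma A.3.** *For $j\ge-1$ and $x\in P$, there is a list $L_j(x)$ of at most $2^{2^{j+1}}$ admissible functionals such that, for all $u,u'\in P$,*
$$
\|u-u'\|\le\max_{\ell\in L_j(x)}\ell(u-u')+4d_j\Big\{1+2^{-j/2}\big(|u-x|^2+|u'-x|^2\big)^{1/2}\Big\}.
$$
*The map $x\mapsto L_j(x)$ is measurable with finitely many values, and $L_{-1}(x)=\{0\}$.*

*Proof.* Round $x$ measurably to a point $\bar x$ of a finite subset of $P$, with $|x-\bar x|\le1$. Let $t$ be the expression in braces. By convexity, the points
$$
v=\bar x+(u-\bar x)/t,\qquad v'=\bar x+(u'-\bar x)/t
$$
lie in $\mathcal F(\bar x,2^{j/2})$ if $j\ge0$, and in $\mathcal F(\bar x,1)$ if $j=-1$. In the latter case, (A.1) gives the claim.

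For $j\ge0$, cover $\mathcal F(\bar x,2^{j/2})$ by $N_j$ balls of radius $d_j$. For each ordered pair $(a,a')$ of centres, the Hahn–Banach theorem gives an admissible $\ell$ with $\ell(a-a')=\|a-a'\|$. These $N_j^2$ functionals form $L_j(x)$. If $a,a'$ are the centres of balls containing $v,v'$, then
$$
\ell(v-v')\ge\|a-a'\|-2d_j\ge\|v-v'\|-4d_j .
$$
Multiply by $t$. □

*Proof of the upper bound.* Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal Y_1$. The pair $(\theta',(Y_t))$ has the same law as $(\theta,(Y_t))$. So Lemma A.2 applies to $\theta'$ too, with the same $m_t$.

Choose positive numbers $\tau_J,\dots,\tau_0,\tau_{-1}$ with sum one. Divide $[0,1]$, from left to right, into intervals $I_J,\dots,I_{-1}$ of these lengths. We shall choose non-random times $s_j\in I_j$ and consider
$$
\alpha_j=\mathrm E\max_{\ell\in L_j(m_{s_j})}\ell(\theta-\theta').
$$
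Note that $\alpha_{-1}=0$.

Take $s_J=\tau_J$. Compare $m_t$ with a fixed point of $P$, and with the projection of $Y_t/t$ on the affine hull of $P$. This gives
$$
\mathrm E|\theta-m_t|^2\le\min\{(\operatorname{diam}\mathcal F)^2,\ \dim\mathcal F/t\}\le2^J/t .
$$
By Lemma A.3,
$$
\mathrm E\|\theta-\theta'\|\le\alpha_J+4d_J\{1+(2/\tau_J)^{1/2}\}\le\alpha_J+31d_J\tau_J^{-1/2}. \tag{A.2}
$$

Now let $-1\le j<J$, and suppose that $s_{j+1}$ has been chosen. Let $Q$ be the first position in the list $L_{j+1}(m_{s_{j+1}})$ at which $\ell(\theta-\theta')$ is maximal, and let $\ell_Q$ be the functional in that position. The variable $Q$ has at most $2^{2^{j+2}}$ values. Put
$$
u_t=\mathrm E[\theta\mid\mathcal Y_t,Q],\qquad u_t'=\mathrm E[\theta'\mid\mathcal Y_t,Q].
$$
Both lie in $P$. By Lemma A.2, there is a time $s=s_j\in I_j$ with
$$
\mathrm E|u_s-m_s|^2+\mathrm E|u_s'-m_s|^2\le16\cdot2^{j+2}(\log2)/\tau_j .
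$$
Since $s\ge s_{j+1}$, the functional $\ell_Q$ is measurable with respect to $(\mathcal Y_s,Q)$. Together with Lemma A.3, this gives
$$
\begin{aligned}
\alpha_{j+1}&=\mathrm E\,\ell_Q(u_s-u_s')\le\mathrm E\|u_s-u_s'\|\\
&\le\mathrm E\max_{\ell\in L_j(m_s)}\ell(u_s-u_s')+4d_j\big\{1+(64\log2)^{1/2}\tau_j^{-1/2}\big\}\\
&\le\alpha_j+31d_j\tau_j^{-1/2}.
\end{aligned}\tag{A.3}
$$
The last step uses the conditional Jensen inequality, which applies because $L_j(m_s)$ is $\mathcal Y_s$-measurable.

Add (A.2) and the inequalities (A.3), and take $\tau_j$ proportional to $d_j^{2/3}$. Then
$$
\mathrm E\|\theta-m_1\|\le\mathrm E\|\theta-\theta'\|\le31\Big(\sum_{j=-1}^Jd_j^{2/3}\Big)^{3/2}\le88\Big(\sum_{j=0}^Jd_j^{2/3}\Big)^{3/2}.
$$
By Bayes' formula, $m_1=\nabla\Lambda(Y_1)$, where
$$
\Lambda(y)=\log\mathrm E\exp\big(\langle y,\theta\rangle-|\theta|^2/2\big). \tag{A.4}
$$
The gradient of $\Lambda$ lies in $P$, and its Hessian is the covariance of a law on $F$. So $\nabla\Lambda\in\mathcal T_\kappa$ for some $\kappa\in(0,1]$. Apply Lemma A.1 and let $d_j\downarrow\delta_j(\mathcal F)$. □

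*Proof of the lower bound.* Let $0<\delta<\delta_j(\mathcal F)$. A maximal separated set is a cover, so some $\mathcal F(x,2^{j/2})$ contains $N_j+1$ points at mutual $\|\cdot\|$-distances above $\delta$. Move them halfway to $x$ and give them the uniform prior. Their Kullback–Leibler divergences from the model at $x$ are at most $2^j/8$. By Fano's inequality, every rule misidentifies the point with probability at least
$$
1-\frac{2^j/8+\log2}{\log(N_j+1)}\ge1-\frac1{8\log2}-\frac{\log2}{\log3}>0.188 .
$$
The Bayes risk is therefore at least $0.188\,\delta/4\ge\delta/22$. □

### A.3 Proofs for sections 3.2 and 3.3

*Proof of Lemma 3.2.* Choose the $d_j$ so that $4\sum_{j=0}^Jd_j\le S$, and put $K_j=\mathcal F(x,2^{j/2})-x$. We construct seminorms $0=p_0\le p_1\le\dots\le p_J$ such that
$$
h\in K_j\ \text{ and }\ p_j(h)<1\quad\Longrightarrow\quad\|h\|\le4\sum_{i=0}^jd_i . \tag{A.5}
$$
For $j=0$, this is (A.1).

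Given $p_j$, cover $K_{j+1}\cap\{p_j<1\}$ by at most $N_{j+1}$ non-empty convex subsets of $\|\cdot\|$-diameter at most $2d_{j+1}$. If a piece meets $K_j$, all its points satisfy the bound required at level $j+1$. Otherwise, let $h_0$ be the point of least Hilbert norm in its closure. Then $|h_0|\ge2^{j/2}$, and the unit vector $v=h_0/|h_0|$ satisfies $\langle v,h\rangle\ge2^{j/2}$ on the piece. Put
$$
p_{j+1}(h)=\max\Big\{p_j(h),\ 2^{-j/2}\max_v|\langle v,h\rangle|\Big\},
$$
with one $v$ for each piece of the second kind. The condition $p_{j+1}(h)<1$ excludes those pieces, so (A.5) holds at level $j+1$.

If $2^J\ge(\operatorname{diam}\mathcal F)^2$, then $K_J=\mathcal F-x$, and we take $p=p_J$. Otherwise $\dim\mathcal F\le2^J$, and we take $p(h)=\max\{p_J(h),2^{-J/2}|\Pi_0h|\}$, where $\Pi_0$ is the orthogonal projection on the span of $\mathcal F-x$. In both cases, $h\in\mathcal F-x$ and $p(h)<1$ imply $\|h\|\le S$. Apply this to $h/t$ with $t>\max\{1,p(h)\}$ to obtain the first claim.

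For sub-Gaussian $\xi$ and $t\ge5/2$, a union bound gives
$$
\mathrm P\{p_J(\xi)>t\}\le2\sum_{j\ge0}\big(4e^{-t^2/2}\big)^{2^j}\le10e^{-t^2/2}.
$$
Hence $\mathrm E\max\{1,p_J(\xi)\}\le3$. The extra term, when present, has expectation at most one, because $\mathrm E|\Pi_0\xi|^2\le\dim\mathcal F$. □

*Proof of Theorem 3.5.* The point $x=\mathrm E\hat f$ lies in $\mathcal F_m$. The estimator is a 1-Lipschitz function of a standard Gaussian vector, so $\hat f-x$ is sub-Gaussian by Gaussian concentration. Lemma 3.2 gives $\mathrm E\|\hat f-x\|\le4S$. Let $S$ decrease to $4\sum_{j\le J}\delta_j(\mathcal F)$, and use the lower bound of Theorem 3.1. □

For Theorem 3.3(i) we need Caffarelli's contraction theorem [4], in the following form; see [7]. Let $\mu$ be a probability measure with finite second moment and with density $e^\Lambda$ relative to $\gamma$, where $\Lambda$ is smooth and convex. Then there is a convex function $\varphi$ whose gradient is 1-Lipschitz and maps $\mu$ to $\gamma$.

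**Lemma A.4.** *For every $F$-valued $\theta$ independent of $Z$, there is $T\in\mathcal T_1$ such that $\theta+Z-T(\theta+Z)$ has law $\gamma$.*

*Proof.* The law $\mu$ of $\theta+Z$ has density $e^\Lambda$ relative to $\gamma$, with $\Lambda$ as in (A.4). Take $\varphi$ as above, and put $\phi=|\cdot|^2/2-\varphi$ and $T=\nabla\phi$. Since $0\preceq\nabla^2\varphi\preceq I$, the function $\phi$ is convex and $T$ is 1-Lipschitz. The residual is $\nabla\varphi(\theta+Z)$, which has law $\gamma$.

It remains to show that $T$ takes its values in $P$. We adapt the comparison principle for the Monge–Ampère equation. Fix $h\in V$, put $s=\max_{g\in P}\langle g,h\rangle$, and take $b>s$. Consider the open set
$$
U=\{y:\phi(y+h)-\phi(y)>b\}.
$$
With $\tilde\varphi(y)=\varphi(y+h)-\langle h,y\rangle$, we have
$$
(\varphi-\tilde\varphi)(y)=\phi(y+h)-\phi(y)-|h|^2/2 .
$$

The domain of $\varphi^*$ is convex and has full Gaussian measure, so it is all of $V$. The gradient $G=\nabla\varphi^*$ exists almost everywhere, inverts $\nabla\varphi$, and maps $\gamma$ to $\mu$. For almost every $z$, the point $y=G(z)$ minimizes $\varphi-\langle z,\cdot\rangle$, and $\tilde y=G(z+h)-h$ minimizes $\tilde\varphi-\langle z,\cdot\rangle$. Adding the two optimality inequalities gives $(\varphi-\tilde\varphi)(\tilde y)\ge(\varphi-\tilde\varphi)(y)$. Thus $y\in U$ implies $\tilde y\in U$.

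Write $q$ for the Lebesgue density of $\mu$. It follows that
$$
\begin{aligned}
\mu(U)&\le\gamma\{z:G(z+h)-h\in U\}\\
&=\int\mathbf 1_U(G(z)-h)\,e^{\langle z,h\rangle-|h|^2/2}\,\mathrm d\gamma(z)\\
&=\int_Ue^{\langle\nabla\varphi(y+h),h\rangle-|h|^2/2}\,q(y+h)\,\mathrm dy .
\end{aligned}
$$
Since $\nabla\Lambda\in P$, we have $q(y+h)\le q(y)\exp(s-\langle y,h\rangle-|h|^2/2)$. On $U$, convexity of $\phi$ gives $\langle T(y+h),h\rangle>b$, that is,
$$
\langle\nabla\varphi(y+h),h\rangle<\langle y,h\rangle+|h|^2-b .
$$
Therefore $\mu(U)\le e^{s-b}\mu(U)$. So the open set $U$ has measure zero and is empty. Letting $b\downarrow s$ yields
$$
\langle T(y),h\rangle\le\phi(y+h)-\phi(y)\le s .
$$
As $h$ was arbitrary, $T(y)\in P$. □

*Proof of Theorem 3.3.* Apply Lemma 3.2 to $\mathcal F^{\mathrm s}$ at $x=0$. Then
$$
\|f-g\|\le2S\max\{1,p(f-g)/2\},\qquad\text{for }f,g\in\mathcal F. \tag{A.6}
$$

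(i) Take $T$ from Lemma A.4 and let $Z'$ be its residual. Then $T(\theta+Z)-\theta=Z-Z'$, where both $Z$ and $Z'$ have law $\gamma$. By (A.6) and convexity,
$$
\mathrm E\|T(\theta+Z)-\theta\|\le S\,\mathrm E\max\{1,p(Z)\}+S\,\mathrm E\max\{1,p(Z')\}\le8S.
$$
Now apply Lemma A.1.

(ii) The estimator (2.2) satisfies $p(\hat f-f_0)\le2p(\xi)$. By (A.6), its risk is at most $8S$.

In both cases, take $S$ close to $4\sum_{j\le J}\delta_j(\mathcal F^{\mathrm s})$. The last assertion follows from the lower bound of Theorem 3.1. □

*Proof of Corollary 3.4.* Differences of elements of $\mathcal F^{\mathrm s}$ belong to $\mathcal F-\mathcal F$, and $\mathcal F^{\mathrm s}$ is covered by $2^{2k}$ balls of radius $Ak^{-\alpha}$. Hence
$$
\delta_j(\mathcal F^{\mathrm s})\le C\min\{(2^{j/2}\varepsilon)^\beta,\ 2^{-\alpha j}\}.
$$
Sum the two geometric series, which meet at $2^j=\varepsilon^{-2\beta/(2\alpha+\beta)}$. □

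### A.4 Proof for section 4

*Proof of Corollary 4.1.* Restrict $h\in\mathcal C_d-\mathcal C_d$ to a line parallel to an axis. Its derivative has total variation at most $4$. Let $I$ be an interval of length $1/m$ on which this variation is $v_I$. There is an affine function $a$ with $|h'-a'|\le v_I$ and $|h-a|\le v_I/m$ on $I$. Since $\int_I|a'|\le4m\int_I|a|$, we get
$$
\int_I|h'|\le4m\int_I|h|+5v_I/m .
$$
Sum over the intervals and integrate over the lines to obtain $\|h\|\le d(4m|h|+20/m)$. Optimizing over $m$ gives $\|h\|\le A|h|^{1/2}$. With the Arzelà–Ascoli theorem, this also proves compactness.

By Bronshtein's theorem [3], $\mathcal C_d$ is covered by $2^k$ uniform balls of radius $O(k^{-2/d})$. So Corollary 3.4 applies with $\beta=1/2$ and $\alpha=1/d$, which gives the upper bound.

For the lower bound, start from the function $(4d)^{-1}\sum_ix_i^2$. In each of $m^d$ equal subcubes, add or omit a rescaled smooth bump of height $cm^{-2}$. For small $c$, all these functions lie in $\mathcal C_d$, within $L^2$-distance $O(m^{-2})$ of the starting function. By the Varshamov–Gilbert bound, at least $2^{m^d/8}$ of them are separated by $c'/m$ in the loss.

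Take $m\ge16$ of order $\varepsilon^{-2/(d+4)}$, and the largest $j$ with $2^j<m^d/8$. Then $2^{j/2}\varepsilon$ is of order $m^{-2}$. Contracting the family by a constant factor shows that $\delta_j(\mathcal C_d)\ge c''/m$. Theorem 3.1 completes the proof. □

### A.5 Proofs for section 5

*Proof of Lemma 5.1.* For $1\le j\le L$, the set $\mathcal F(0,2^{j/2})$ contains the $j$-th ball, which has dimension $2^j$. Comparing volumes gives $\delta_j\ge1/2$.

For the upper bound, it suffices to cover the Euclidean ball of radius $2^{j/2}$ in the first loss. In block $i=j-r$ with $r\ge4$, use a net of Euclidean accuracy $2^{j/2-r}$. It needs at most $2^{(r+2)2^i}$ points. The other blocks are replaced by zero. The number of bits is at most $2^j\sum_{r\ge4}(r+2)2^{-r}<2^j$, and the error is at most
$$
\sum_{r\ge4}2^{-r/2}+\sum_{r\le3}2^{r/2}<11 .
$$

The lower bound in Theorem 3.1 was obtained from a prior. Apply it to each block and take the product of the priors. For the first loss the Bayes risks add, so $R^*\ge L/44$. For the second loss, the estimator $0$ has risk at most one. □

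*Proof of Lemma 5.2.* The first component of the data gives an estimate $\hat X$ with $\mathrm E|\hat X-X|^2\le1$, independent of the second component. Put $k=\lfloor n^{1/2}\rfloor$. Let $\hat a$ be the projection of the second component on the span of the $k$ leading eigenvectors of $\hat X$. For a unit vector $v$ orthogonal to that span, Weyl's inequality gives
$$
(v'a)^2\le v'Xv\le n/(k+1)+2|\hat X-X|.
$$
Hence $\mathrm E|\hat a-a|^2\le k+n/(k+1)+2\le4n^{1/2}$.

On the other hand, $(naa',\pm a)\in\mathcal F$ whenever $|a|^2\le n$, so $(0,a)\in\mathcal F^{\mathrm s}$. For $n/2<2^j\le n$, comparing volumes gives $\delta_j(\mathcal F^{\mathrm s})\ge(n/8)^{1/2}$. Apply Theorem 3.1. □

## References

[1] Aolaritei, L., Jordan, M.I., Pathak, R. and Ulichney, A. (2025). Revisiting mean estimation over $\ell_p$ balls: Is the MLE optimal? arXiv:2506.10354.

[2] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

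[3] Bronshtein, E.M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* **17**, 393–398.

[4] Caffarelli, L.A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214**, 547–563.

[5] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.

[6] Chen, F., Foster, D.J., Han, Y., Qian, J., Rakhlin, A. and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. *Adv. Neural Inf. Process. Syst.* **37**.

[7] Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* **361**, 1471–1482.

[8] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

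[9] Dudley, R.M. (1999). *Uniform Central Limit Theorems.* Cambridge University Press, Cambridge.

[10] Duncan, T.E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* **19**, 215–220.

[11] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.

[12] Fils-Villetard, A., Guillou, A. and Segers, J. (2005). Projection estimates of constrained functional parameters. *CentER Discussion Paper* 2005-111, Tilburg University.

[13] Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.* **14**, 458–502.

[14] Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. *Adv. Neural Inf. Process. Syst.* **36**.

[15] Kur, G., Rakhlin, A. and Guntuboyina, A. (2020). On suboptimality of least squares with application to estimation of convex bodies. arXiv:2006.04046.

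[16] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

[17] Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93**, 273–299.

[18] Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

[19] Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

[20] Yor, M. (1985). Entropie d'une partition, et grossissement initial d'une filtration. In: *Grossissements de filtrations: exemples et applications*, Lecture Notes in Mathematics **1118**. Springer, Berlin.
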